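\documentclass[10pt, reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\vto}{\xrightarrow{v}}
\newcommand{\fidi}{\xrightarrow{\mathrm{fidi}}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[Exact conditions for convergence of partial maxima processes]
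{Exact conditions for strong $M_{1}$ and $J_{1}$ convergence of multivariate partial maxima processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a strictly stationary sequence in $\RR^{d}$ whose normalized maxima converge to a max-stable law with nondegenerate margins and are asymptotically independent over disjoint time intervals. We give necessary and sufficient conditions for the partial maxima processes to converge to an extremal process in the strong $M_{1}$ topology and in the $J_{1}$ topology. Neither regular variation nor an anticlustering condition is required. The two modes of convergence are equivalent unless the exponent measure charges one of at most $d$ explicit rays. The $J_{1}$ criterion stays valid if one assumes only that the finite dimensional distributions converge to those of the extremal process. So does the $M_{1}$ criterion when the limit has Fr\'{e}chet margins with a common index and atomless coordinate ratios. Under the hypotheses of Krizmani\'{c}'s weak $M_{1}$ limit theorem we express both criteria through the tail process, and we apply them to moving maxima, stochastic recurrence equations and squared GARCH processes.
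\end{abstract}

\maketitle

\section{Introduction}

The limit theory for maxima of i.i.d.~random variables was put on a firm basis by Gnedenko~\cite{Gn43}. Lamperti~\cite{La64} showed that when the maximum has a nondegenerate limit law, the whole path of partial maxima converges to an extremal process in the Skorohod $J_{1}$ topology. For i.i.d.~random vectors see Proposition 7.2 in Resnick~\cite{Re07}. The $J_{1}$ convergence persists for weakly dependent sequences whose extremes do not cluster, see Mori~\cite{Mo77}, Adler~\cite{Ad78} and Krizmani\'{c}~\cite{Kr16}.

Let $(X_{i})$ be a strictly stationary sequence in $\RR^{d}$ and put
$$ M_{n}(t) = \bigvee_{i=1}^{\floor{nt}} \frac{X_{i}-b_{n}}{a_{n}},$$
all operations being componentwise. If extremes cluster, one jump of the limit may be built from several jumps of $M_{n}(\,\cdot\,)$. For $d=1$, under joint regular variation, a mixing condition and an anticlustering condition, Krizmani\'{c}~\cite{Kr14} and Basrak and Tafro~\cite{BaTa} proved convergence in the $M_{1}$ topology. Our starting point is the multivariate theorem of Krizmani\'{c}~\cite[Theorem 4.3]{Kr17}. Under the same three hypotheses it gives, for nonnegative vectors, convergence in the \emph{weak} $M_{1}$ topology, and it comes with an example in which strong $M_{1}$ convergence fails. For linear processes with random coefficients there is again a weak $M_{1}$ theorem and a counterexample, see~\cite{Kr22}.

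Clustering does not always rule out the stronger topologies. Freitas et al.~\cite{FFM} use $J_{1}$ convergence of maxima for clusters created by a repelling periodic point, and Owada and Samorodnitsky~\cite{OwSa} point out, for long memory stable processes, that the issue is whether a new level is reached in one jump or in several. Basrak et al.~\cite{BPS} and Freitas et al.~\cite{FFT} keep track of the order of the observations in a cluster by enlarging the state space or the path space. For partial sums, necessary and sufficient conditions for $J_{1}$ convergence are due to Tyran-Kami\'{n}ska~\cite{Ty10}. We know of no corresponding criterion for maxima.

Here we obtain such criteria for the $J_{1}$, $J_{2}$, strong $M_{1}$ and strong $M_{2}$ topologies. We assume that $M_{n}(1)$ has a max-stable limit with nondegenerate margins, of any types, and that maxima over disjoint time intervals are asymptotically independent. Once coordinates with zero limit are discarded, these assumptions follow from those of~\cite{Kr17}. They yield weak $M_{1}$ convergence by routine arguments. The new content of our main result, Theorem~\ref{t:main}, is as follows. Convergence in $J_{1}$ holds exactly when short blocks that reach their maximum in more than one step have vanishing rate. Convergence in strong $M_{1}$ holds exactly when the same is true except for steps along at most $d$ rays, which correspond to the groups of affinely related coordinates of the limit. Thus it is not enough that every cluster moves monotonically along a straight line. If the exponent measure does not charge the exceptional rays, then even strong $M_{2}$ convergence implies $J_{1}$ convergence.

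Our hypotheses say nothing about the dependence between the order of the observations in a cluster and the past of the sequence, so we do not use the continuous mapping theorem. Instead we use stationarity to restart the maxima process at several times shortly before a cluster. A cluster which is not of the permitted form produces a large oscillation for at least one of these restarts. This method also gives Theorem~\ref{t:nomix}, which assumes only convergence of the finite dimensional distributions to those of the extremal process. There the $J_{1}$ criterion holds in full, and the $M_{1}$ criterion holds for limits with Fr\'{e}chet margins of a common index and atomless coordinate ratios.

Section~\ref{s:prel} collects the background. Section~\ref{s:fidi} treats maxima over disjoint intervals, and Section~\ref{s:main} contains the criteria. In Section~\ref{s:rv} we return to the hypotheses of~\cite{Kr17} and state the criteria in terms of the tail process $(Y_{j})$; for instance, $J_{1}$ convergence holds if and only if $\bigvee_{j \leq 0}Y_{j} = \bigvee_{j \in \mathbb{Z}}Y_{j}$ almost surely. Section~\ref{s:ex} is devoted to examples.

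\section{Preliminaries}\label{s:prel}

Coordinates are denoted by superscripts, $\|\cdot\|$ is the max-norm, inequalities between vectors are componentwise, and $\RR_{+}=[0,\infty)$. Throughout, $(X_{i})_{i \in \mathbb{Z}}$ is strictly stationary with values in $\RR^{d}$, $a_{n} \in (0,\infty)^{d}$, $b_{n} \in \RR^{d}$, and
$$ M_{n}(s,t] = \bigvee_{ns < i \leq nt} \frac{X_{i}-b_{n}}{a_{n}}, \qquad M_{n}(t)=M_{n}(0,t].$$

\subsection{Max-stable laws and extremal processes}

The following is a standing assumption.

\begin{cond}\label{c:attr}
$M_{n}(1)$ converges in distribution to a max-stable distribution function $G$ with nondegenerate margins $G_{1},\ldots,G_{d}$.
\end{cond}

The facts in this subsection can be found in Resnick~\cite{Re87}, Chapters 0, 4 and 5. The function $h_{k}=-1/\log G_{k} \colon \RR \to [0,\infty]$ is continuous and nondecreasing. Its inverse $g_{k}$ on $(0,\infty)$ is, up to an increasing affine map,
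\begin{equation}\label{e:g}
 g_{k}(y) = y^{\gamma_{k}} \ \ (\gamma_{k}>0), \qquad g_{k}(y)=\log y \ \ (\gamma_{k}=0), \qquad g_{k}(y) = -y^{\gamma_{k}} \ \ (\gamma_{k}<0),
\end{equation}
where $\gamma_{k}$ is the extreme value index of $G_{k}$. Let $g$ and $h$ act on vectors coordinatewise. There is a measure $\nu$ on $\RR_{+}^{d}\setminus\{0\}$, the exponent measure, such that $G(g(y))=\exp(-\nu\{x : x \not\leq y\})$. Given a Poisson process $\sum_{i}\delta_{(t_{i},y_{i})}$ with mean measure $dt \times \nu$, put
$$ W(s,t] = \bigvee_{s<t_{i}\leq t}y_{i}, \qquad W(t)=W(0,t], \qquad Z(t)=g(W(t)).$$
Then $Z$ is the extremal process generated by $G$, and $\PP(Z(t) \leq x)=G^{t}(x)$. The margins of $W(1)$ are unit Fr\'{e}chet and $W(t) \eqd tW(1)$. Almost surely $W(t) \in (0,\infty)^{d}$ for all $t>0$ and $W(0+)=0$. On $[a,1]$, $a>0$, each coordinate of $W$ is a step function whose number of jumps is Poisson with mean $\log(1/a)$. Finally,
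\begin{equation}\label{e:small}
 \PP(\|W(\delta)\| \geq \epsilon) \leq d\delta/\epsilon, \qquad \delta^{-1}\PP(W(\delta) \in \cdot\,) \vto \nu \quad \textrm{as } \delta \downarrow 0,
\end{equation}
with vague convergence on $\EE^{d}=[0,\infty]^{d}\setminus\{0\}$. We standardize the maxima in the same way:
$$ W_{n}(s,t] = h(M_{n}(s,t]) \in [0,\infty]^{d}, \qquad W_{n}(t)=W_{n}(0,t],$$
with value $0$ when the index set is empty. If $W_{n}(t) \in (0,\infty)^{d}$, then $M_{n}(t)=g(W_{n}(t))$.

\subsection{Dependence conditions and regular variation}\label{ss:rv}

Our main theorem uses the following form of asymptotic independence.

\begin{cond}\label{c:ai}
For all $0=t_{0}<t_{1}<\dots<t_{m} \leq 1$ and $x_{1},\ldots,x_{m} \in \RR^{d}$,
$$ \PP\big(M_{n}(t_{j-1},t_{j}] \leq x_{j},\ j=1,\ldots,m\big) - \prod_{j=1}^{m}\PP\big(M_{n}(t_{j-1},t_{j}] \leq x_{j}\big) \to 0.$$
\end{cond}

Next we recall the setting of~\cite{Kr17}, in which $X_{i} \in \RR_{+}^{d}$, $b_{n}=0$ and $a_{n}$ is a scalar. By Basrak and Segers~\cite{BaSe}, joint regular variation with index $\alpha>0$ amounts to the existence of a \emph{tail process} $(Y_{j})_{j \in \mathbb{Z}}$ with $\PP(\|Y_{0}\|>y)=y^{-\alpha}$, $y \geq 1$, and
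$$ \big( (X_{j}/x)_{j \in \mathbb{Z}} \,\big|\, \|X_{0}\|>x \big) \fidi (Y_{j})_{j \in \mathbb{Z}} \qquad \textrm{as } x \to \infty.$$
With $\Theta_{j}=Y_{j}/\|Y_{0}\|$, the time change formula of~\cite{BaSe}, extended by a monotone class argument, reads
$$\E f\big((\Theta_{j-i})_{j}\big) = \E\big[f\big((\Theta_{j}/\|\Theta_{i}\|)_{j}\big)\|\Theta_{i}\|^{\alpha};\, \Theta_{i} \neq 0\big]$$
for bounded measurable $f$ that vanish on sequences whose term with index $0$ is zero. Hence, if a measurable set $\mathcal{N}$ of sequences is invariant under multiplication by positive constants, then
\begin{equation}\label{e:null}
 \PP\big((Y_{j})_{j} \in \mathcal{N}\big)=0 \quad \Longrightarrow \quad \PP\big((Y_{j-i})_{j} \in \mathcal{N},\, Y_{-i} \neq 0\big)=0 \ \textrm{ for all } i.
\end{equation}
In the next two conditions $(r_{n})$ is a sequence of integers with $r_{n} \to \infty$ and $r_{n}/n \to 0$, and $k_{n}=\floor{n/r_{n}}$.

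\begin{cond}\label{c:mix}
For each continuous $f \geq 0$ with compact support in $[0,1]\times\EE^{d}$,
$$ \E \exp\Big\{-\sum_{i=1}^{n}f\Big(\frac{i}{n},\frac{X_{i}}{a_{n}}\Big)\Big\} - \prod_{k=1}^{k_{n}}\E \exp\Big\{-\sum_{i=1}^{r_{n}}f\Big(\frac{kr_{n}}{n},\frac{X_{i}}{a_{n}}\Big)\Big\} \to 0.$$
\end{cond}

\begin{cond}\label{c:ac}
For each $u>0$,
$$\lim_{m \to \infty}\limsup_{n \to \infty}\PP\Big(\max_{m<|j| \leq r_{n}}\|X_{j}\|>ua_{n} \,\Big|\, \|X_{0}\|>ua_{n}\Big)=0.$$
\end{cond}

We say that \emph{assumption} (RV) holds if $(X_{i})$ is $\RR_{+}^{d}$--valued and jointly regularly varying with index $\alpha$, $b_{n}=0$, $n\PP(\|X_{0}\|>a_{n}) \to 1$, and Conditions~\ref{c:mix} and~\ref{c:ac} hold with the same $(r_{n})$. Put
$$ S_{i} = \bigvee_{j \leq i}Y_{j} \quad (i \in \mathbb{Z}), \qquad S_{\infty}=\bigvee_{j \in \mathbb{Z}}Y_{j}.$$
We use the following known consequences of (RV). By~\cite{BaSe}, $Y_{j} \to 0$ almost surely as $|j| \to \infty$, and
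\begin{equation}\label{e:theta}
 \theta := \PP\Big(\sup_{j \geq 1}\|Y_{j}\| \leq 1\Big) = \PP(\|S_{-1}\| \leq 1) > 0.
\end{equation}
By Theorem 3.1 and Remark 3.2 in~\cite{Kr17}, $M_{n}(1)$ converges to a max-stable law $G$ with $G_{k}(x)=\exp(-(\sigma_{k}/x)^{\alpha})$, $x>0$, for some $\sigma_{k} \geq 0$, and $G(u,\ldots,u)=\exp(-\theta u^{-\alpha})$. The void probabilities of the limiting point process in Theorem 2.3 of~\cite{Kr17} give
\begin{equation}\label{e:Gtail}
 -\log G(x) = \PP(\|S_{-1}\| \leq 1,\ S_{\infty} \not\leq x), \qquad x \geq (1,\ldots,1).
\end{equation}
A coordinate of $M_{n}(\,\cdot\,)$ with $\sigma_{k}=0$ tends to zero uniformly in probability, so it affects none of the modes of convergence below. The other coordinates again satisfy (RV), with a constant multiple of $a_{n}$. We therefore make $\sigma_{1},\ldots,\sigma_{d}>0$ a part of (RV). Then (RV) implies Condition~\ref{c:attr}, with all $\gamma_{k}=1/\alpha$.

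\subsection{The Skorohod topologies}

We refer to Skorohod~\cite{Sk56} and Whitt~\cite{Wh02}, Chapters 11 and 12, for the topologies $J_{1}$, $J_{2}$, $M_{1}$ and $M_{2}$ on $D([a,1],\RR^{d})$. Unless the word ``weak'' is added, $M_{1}$ and $M_{2}$ are the strong versions, in which a graph is completed by straight segments. The weak $M_{1}$ topology is the product of the $M_{1}$ topologies of the coordinates. Since $Z(0+)$ may be infinite, $M_{n}(\,\cdot\,) \dto Z$ will mean convergence in $D([a,1],\RR^{d})$ for every $a \in (0,1)$.

The symbol $*$ stands for either of the letters $J$ and $M$. Let $\Gamma_{J}(x,z)=\{x,z\}$, let $\Gamma_{M}(x,z)$ be the line segment from $x$ to $z$, and set
$$ \psi_{*}(x,y,z)=\dist(y,\Gamma_{*}(x,z)), \qquad \omega_{*}^{a}(f,\delta)=\sup \psi_{*}(f(t_{1}),f(t_{2}),f(t_{3})),$$
the supremum being over $a \leq t_{1} \leq t_{2} \leq t_{3} \leq 1$ with $t_{3}-t_{1} \leq \delta$. Clearly $\psi_{M} \leq \psi_{J}$, and $\psi_{*}$ changes by at most $2\eta$ when each argument is moved by at most $\eta$. Also,
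\begin{equation}\label{e:ordered}
 \psi_{*}(y_{1},y_{2},y_{3})=0 \quad \textrm{if } x \leq z \textrm{ and } y_{1} \leq y_{2} \leq y_{3} \textrm{ lie in } \Gamma_{*}(x,z).
\end{equation}
The next lemma is essentially classical. Avram and Taqqu~\cite{AvTa} used the oscillation $\omega_{M}$ to disprove $M_{1}$ convergence of partial sums.

\begin{lem}\label{l:osc}
Suppose $M_{n}(\,\cdot\,) \fidi Z$ on $(0,1]$. Then $M_{n}(\,\cdot\,) \dto Z$ in the weak $M_{1}$ topology. Convergence in the topology $*_{1}$ and convergence in the topology $*_{2}$ are both equivalent to
\begin{equation}\label{e:osc}
 \lim_{\delta \downarrow 0}\limsup_{n \to \infty}\PP\big(\omega_{*}^{a}(M_{n}(\,\cdot\,),\delta)>\eta\big)=0 \qquad \textrm{for all } a \in (0,1),\ \eta>0.
\end{equation}
\end{lem}

\begin{proof}
By Skorohod's criteria (\cite[Section 3.2]{Sk56}, \cite[Sections 11.6 and 12.12]{Wh02}), $*_{1}$ convergence follows from convergence of the finite dimensional distributions, relation (\ref{e:osc}), and asymptotic negligibility of the uniform oscillation near the two endpoints. The last requirement holds because the paths are nondecreasing and $Z$ is stochastically continuous. For a real monotone function $\omega_{M}^{a}=0$. So each coordinate converges in $M_{1}$, which gives tightness, and then convergence, in the product topology.

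As $*_{1}$ is stronger than $*_{2}$, it remains to deduce (\ref{e:osc}) from $*_{2}$ convergence. It is immediate from the definitions that if $f_{m} \to f$ in $*_{2}$ and $t_{m} \to t$, then the distance from $f_{m}(t_{m})$ to $\Gamma_{*}(f(t-),f(t))$ tends to zero. Let $F_{\delta}$ be the $*_{2}$ closure of the set of nondecreasing functions with $\omega_{*}^{a}(\,\cdot\,,\delta)>\eta$. Suppose a nondecreasing $f$ belongs to every $F_{\delta}$. Passing to subsequences, we find a time $t$ and points $y_{1} \leq y_{2} \leq y_{3}$ in $\Gamma_{*}(f(t-),f(t))$ with $\psi_{*}(y_{1},y_{2},y_{3}) \geq \eta$, contrary to (\ref{e:ordered}). Hence $\PP(Z \in F_{\delta}) \downarrow 0$, and (\ref{e:osc}) follows from the portmanteau theorem.
\end{proof}

\begin{rem}\label{r:zero}
Suppose $X_{i} \geq 0$, $b_{n}=0$ and $Z(0+)=0$, as is the case under (RV). Put $Z(0)=0$ and $M_{n}(t)=0$ for $t<1/n$. The proof above then applies on $[0,1]$, and for $\delta<a \leq 1/2$,
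$$\omega_{*}^{a}(M_{n}(\,\cdot\,),\delta) \leq \omega_{*}^{0}(M_{n}(\,\cdot\,),\delta) \leq \omega_{*}^{a}(M_{n}(\,\cdot\,),\delta) \vee \|M_{n}(2a)\|.$$
Thus in this case each of our convergence statements is equivalent to the same statement in $D([0,1],\RR_{+}^{d})$.
\end{rem}

\section{Weak convergence of maxima over disjoint intervals}\label{s:fidi}

This section uses standard blocking arguments, cf.~Leadbetter~\cite{Le74}, O'Brien~\cite{OB87} and Hsing~\cite{Hs89}.

\begin{lem}\label{l:ends}
If $I \subseteq I'$ are nonempty finite intervals of integers and $x \in \RR^{d}$, then
$$ \PP\Big(\bigvee_{i \in I}X_{i} \leq x,\ \bigvee_{i \in I'}X_{i} \not\leq x\Big) \leq \frac{|I'|-|I|}{|I|}.$$
\end{lem}

\begin{proof}
Let $F(r)=\PP(X_{1} \vee \dots \vee X_{r} \leq x)$. The left hand side is $F(|I|)-F(|I'|)$. The event $\{X_{1} \vee \dots \vee X_{r} \leq x,\ X_{r+1} \not\leq x\}$ has probability $F(r)-F(r+1)$, and its shifts by $0,1,\ldots,r$ are disjoint. Hence $F(r)-F(r+1) \leq 1/(r+1)$.
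\end{proof}

So the joint distribution function of the maxima over finitely many nondegenerate time intervals changes by $o(1)$ when the endpoints are moved by $o(1)$. We use this below without further comment.

\begin{thm}\label{t:fidi}
Assume Conditions~\ref{c:attr} and~\ref{c:ai}. For $0=t_{0}<\dots<t_{m} \leq 1$,
$$ \big(W_{n}(t_{j-1},t_{j}]\big)_{j \leq m} \dto \big(W(t_{j-1},t_{j}]\big)_{j \leq m}.$$
Moreover, $M_{n}(\,\cdot\,) \fidi Z$ on $(0,1]$.
\end{thm}

\begin{proof}
Condition~\ref{c:ai}, stationarity and Lemma~\ref{l:ends} give
$$\PP(M_{n}(j/m) \leq x)-\PP(M_{n}(1/m) \leq x)^{j} \to 0, \qquad 1 \leq j \leq m.$$
Taking first $j=m$, we find that $\PP(M_{n}(t) \leq x) \to G^{t}(x)$ for rational $t \in (0,1]$, and by monotonicity for all $t \in (0,1]$. A second use of Condition~\ref{c:ai} shows that the vectors $M_{n}(t_{j-1},t_{j}]$ converge jointly to independent vectors with distribution functions $G^{t_{j}-t_{j-1}}$. Both claims follow from the continuous mapping theorem.
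\end{proof}

\begin{prop}\label{p:mix}
Under Condition~\ref{c:attr}, each of the following implies Condition~\ref{c:ai}:
\begin{itemize}
\item[(i)] $(X_{i})$ is strongly mixing;
\item[(ii)] $X_{i} \geq 0$, $b_{n}=0$, $a_{n}$ is a scalar, the margins of $G$ are Fr\'{e}chet laws on $(0,\infty)$, and Condition~\ref{c:mix} holds.
\end{itemize}
In particular, {\rm (RV)} implies Conditions~\ref{c:attr} and~\ref{c:ai}.
\end{prop}

\begin{proof}
For (i), remove the last $\floor{\sqrt{n}}$ indices from each interval and use Lemma~\ref{l:ends}.

For (ii), let $N_{n}=\sum_{i \leq n}\delta_{(i/n,X_{i}/a_{n})}$. Let $\widetilde{N}_{n}$ consist of $k_{n}$ independent copies of the block $X_{1}/a_{n},\ldots,X_{r_{n}}/a_{n}$, the $k$th copy being placed at time $kr_{n}/n$. Condition~\ref{c:mix} says that the Laplace functionals of $N_{n}$ and $\widetilde{N}_{n}$ differ by $o(1)$. Suppose the closure of $A \subseteq [0,1]\times\EE^{d}$ is a compact subset of the interior of $A'$. For $c>0$ there is an admissible $f$ with $c1_{A} \leq f \leq c1_{A'}$, and every point measure $N$ satisfies
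$$ 1_{\{N(A')=0\}} \leq e^{-N(f)} \leq 1_{\{N(A)=0\}}+e^{-c}.$$
Since $c$ is arbitrary,
\begin{equation}\label{e:void}
\begin{split}
 \PP(N_{n}(A')=0) &\leq \PP(\widetilde{N}_{n}(A)=0)+o(1), \\
 \PP(\widetilde{N}_{n}(A')=0) &\leq \PP(N_{n}(A)=0)+o(1).
\end{split}
\end{equation}
For a step function $\varphi \colon [0,1] \to (0,\infty)^{d}$ let $A_{\varphi}=\{(t,y) : y \not\leq \varphi(t)\}$. With constant functions, (\ref{e:void}) and the continuity of $G$ give $\PP(M_{n}(r_{n}/n) \leq x)^{k_{n}} \to G(x)>0$ for $x \in (0,\infty)^{d}$. By independence of the blocks,
$$ \PP(\widetilde{N}_{n}(A_{\varphi})=0) \to \exp\int_{0}^{1}\log G(\varphi(t))\,dt.$$
Now compare $\varphi(t)$ with the step functions $(1+\epsilon)\bigvee_{|s-t| \leq \epsilon}\varphi(s)$ and $(1-\epsilon)\bigwedge_{|s-t| \leq \epsilon}\varphi(s)$, use (\ref{e:void}) and let $\epsilon \downarrow 0$. This shows that $\PP(N_{n}(A_{\varphi})=0)$ has the same limit. So the maxima over the intervals of any partition of $(0,1]$ converge jointly to independent vectors with continuous distribution functions, which implies Condition~\ref{c:ai}.
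\end{proof}

\section{Functional convergence in the strong topologies}\label{s:main}

An increasing affine change of each coordinate leaves $W_{n}$ and $W$ unchanged and is a homeomorphism for all our topologies. In this section we may therefore assume that (\ref{e:g}) holds exactly.

Write $k \sim l$ if $W^{k}(1)=W^{l}(1)$ almost surely. The equivalence classes of this relation will be called \emph{classes}. Almost surely $W$ takes its values in
$$ \cV=\{y \in \RR_{+}^{d} : y^{k}=y^{l} \textrm{ whenever } k \sim l\}.$$
A class $C$ is \emph{linear} if $\gamma_{k}$ is the same for all $k \in C$. In particular, classes with one element are linear. With $e_{1},\ldots,e_{d}$ the standard basis, let $L_{C}=\{r\sum_{k \in C}e_{k} : r \geq 0\}$. In the closed cone $\cO=\{(p,q) \in \RR_{+}^{d}\times\RR_{+}^{d} : p \leq q\}$ consider the relatively open sets
$$ \cP_{J}=\{(p,q) \in \cO : p \neq 0,\ p \neq q\}, \qquad \cP_{M}=\cP_{J} \setminus \bigcup_{C \textrm{ linear}}(L_{C}\times L_{C}).$$
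Here $q$ represents the maximum of a short block and $p$ an intermediate value of its running maximum. For compact $K \subseteq \cO$ define
\begin{align*}
 E_{n}(K,\delta) &= \{(W_{n}(t),W_{n}(\delta)) \in K \textrm{ for some } t \in [0,\delta]\},\\
 \rho(K) &= \limsup_{\delta \downarrow 0}\ \delta^{-1}\limsup_{n \to \infty}\PP(E_{n}(K,\delta)).
\end{align*}
Our two criteria are:
\begin{itemize}
\item[$(\mathrm{C}_{J})$] $\rho(K)=0$ for every compact $K \subseteq \cP_{J}$;
\item[$(\mathrm{C}_{M})$] $\rho(K)=0$ for every compact $K \subseteq \cP_{M}$.
\end{itemize}

If the standardized maximum before the block is $z \in (0,\infty)^{d}$, the pair $(p,q) \in \cO$ produces the oscillation
$$ \Delta_{*}(z;p,q)=\psi_{*}\big(g(z),\,g(z \vee p),\,g(z \vee q)\big).$$
This is a continuous function of $(z,p,q)$, and
\begin{equation}\label{e:harmless}
 \Delta_{*}(z;p,q)=0 \qquad \textrm{if } z \in \cV \textrm{ and } (p,q) \notin \cP_{*}.
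\end{equation}
Indeed, this is obvious if $p=0$ or $p=q$. If $p,q \in L_{C}$ for a linear class $C$, the three points agree outside $C$, each has equal coordinates within $C$, and they are ordered; so $\Delta_{M}=0$. The first lemma is a converse, in which $z$ runs only through the values of one path of $W$.

\begin{lem}\label{l:geom}
Almost surely the following holds. For every $(p,q) \in \cP_{*}$ with $q \in \cV$ there is a rational $s \in (0,1/4)$ such that $\Delta_{*}(W(s);p,q)>0$.
\end{lem}

\begin{proof}
Let $\Sigma$ be the support of the law of $W(1)$ in $(0,\infty)^{d}$. If an open set $O$ meets $\Sigma$, the event that $iW(1/i) \in O$ for infinitely many integers $i$ has probability at least $\PP(W(1) \in O)>0$. It is a tail event for the independent restrictions of the Poisson process to the time intervals $(1/(i+1),1/i]$, so it has probability one. Using a countable base we see that, almost surely, every $w \in \Sigma$ is a limit point of the sequence $(iW(1/i))$. Fix such a path, with values in $\cV \cap (0,\infty)^{d}$ and $W(0+)=0$, and fix $(p,q)$ as in the statement.

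For small $s$, all coordinates of $z=W(s)$ are smaller than all positive coordinates of $p$ and $q$. Then $z \neq z \vee p$ and $z \vee p \neq z \vee q$, which settles the case $*=J$.

Let $*=M$ and suppose the claim fails. For all small rational $s$ there is then $\lambda=\lambda(s) \in (0,1)$ with
\begin{equation}\label{e:line}
 g(z \vee p)=(1-\lambda)g(z)+\lambda g(z \vee q), \qquad z=W(s).
\end{equation}
Let $I=\{k : q^{k}>0\}$. For $k \in I$, relation (\ref{e:line}) forces $z^{k}<p^{k}<q^{k}$, and it can be rewritten as
$$ \frac{g_{k}(q^{k})-g_{k}(W^{k}(s))}{g_{k}(q^{k})-g_{k}(p^{k})}=\frac{1}{1-\lambda(s)}.$$
So for $k,l \in I$ there are $c>0$ and $c' \in \RR$, not depending on $s$, such that
\begin{equation}\label{e:affine}
 g_{l}(W^{l}(s))=c\,g_{k}(W^{k}(s))+c' \qquad \textrm{for all small rational } s.
\end{equation}
Take $w \in \Sigma$ and let $s \to 0$ along rationals with $W(s)/s \to w$. Then $g_{k}(W^{k}(s))$ tends to $0$ if $\gamma_{k}>0$, and to $-\infty$ otherwise. By (\ref{e:affine}), either $\gamma_{k},\gamma_{l}>0$ and $c'=0$, or $\gamma_{k},\gamma_{l} \leq 0$. In both cases $g_{l}(W^{l}(s))/g_{k}(W^{k}(s)) \to c$. Now $|g_{k}(W^{k}(s))|$ is asymptotic to $(sw^{k})^{\gamma_{k}}$ if $\gamma_{k} \neq 0$, and to $|\log s|$ if $\gamma_{k}=0$. It follows that $\gamma_{k}=\gamma_{l}=:\gamma$. If $\gamma \neq 0$, then $(w^{l}/w^{k})^{\gamma}=c$. If $\gamma=0$, then $c=1$, and (\ref{e:affine}) gives $\log(w^{l}/w^{k})=c'$.

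Hence $w^{l}/w^{k}$ is constant on $\Sigma$. Since $W^{k}(1)$ and $W^{l}(1)$ have the same law, the constant is $1$, that is, $k \sim l$. Thus $I$ is contained in a class $C$, and $\gamma_{k}$ is constant on $I$. Because $q \in \cV$, we have $I=C$ and $q \in L_{C}$, and $C$ is linear. As $z \in \cV$, relation (\ref{e:line}) shows that also $p \in L_{C}$. This contradicts $(p,q) \in \cP_{M}$.
\end{proof}

From now on $\ell=\floor{n\delta}$.

\begin{lem}\label{l:suff}
If $M_{n}(\,\cdot\,) \fidi Z$ on $(0,1]$, then $(\mathrm{C}_{*})$ implies {\rm (\ref{e:osc})}.
\end{lem}

\begin{proof}
Fix $a \in (0,1)$ and $\eta,\kappa>0$. Since $W_{n}(1,2] \eqd W_{n}(1)$, there is $R>1$ such that the event
$$\Omega_{n}=\{W_{n}(t) \in [1/R,R]^{d} \textrm{ for all } t \in [a/2,2]\}$$
has probability at least $1-\kappa$ for large $n$. Let $K$ be the set of $(p,q) \in \cO$ such that $\|q\| \leq R$ and $\Delta_{*}(z;p,q) \geq \eta/2$ for some $z \in \cV \cap [1/R,R]^{d}$. It is compact, and $K \subseteq \cP_{*}$ by (\ref{e:harmless}). By uniform continuity there is $v>0$ such that
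\begin{equation}\label{e:unif}
 \Delta_{*}(z;p,q) \leq \eta \quad \textrm{if } z \in [1/R,R]^{d},\ \dist(z,\cV)<v,\ \|q\| \leq R,\ (p,q) \notin K.
\end{equation}

Let $\delta<a$, and call $s \in [a/2,1]$ a grid point if it is a multiple of $\floor{\ell/2}/n$. For large $n$ there are at most $3/\delta$ grid points. With probability tending to one, $\dist(W_{n}(s),\cV)<v$ at all of them. By stationarity, outside an event of probability at most
$$\kappa+3\delta^{-1}\PP(E_{n}(K,\delta))+o(1),$$
we have in addition that $\Omega_{n}$ occurs and that $(W_{n}(s,t],W_{n}(s,s+\delta]) \notin K$ for all grid points $s$ and $t \in [s,s+\delta]$. We claim that then $\omega_{*}^{a}(M_{n}(\,\cdot\,),\delta/3) \leq 2\eta$.

Times $t_{1} \leq t_{2} \leq t_{3}$ in $[a,1]$ with $t_{3}-t_{1} \leq \delta/3$ lie in $[s,s+\delta]$ for some grid point $s$. By (\ref{e:unif}), $y_{i}=M_{n}(t_{i})$ is within $\eta$ of a point $y_{i}'$ of the totally ordered set $\Gamma_{*}(M_{n}(s),M_{n}(s+\delta))$. If $y_{1}' \leq y_{2}' \leq y_{3}'$, then $\psi_{*}(y_{1},y_{2},y_{3}) \leq 2\eta$ by (\ref{e:ordered}). Otherwise $y_{i+1}' \leq y_{i}'$ for $i=1$ or $i=2$. Together with $y_{i} \leq y_{i+1}$ this gives $\|y_{i+1}-y_{i}\| \leq 2\eta$, and the same bound holds. The claim is proved. Consequently the left hand side of (\ref{e:osc}), with $2\eta$ in place of $\eta$, is at most $\kappa+3\rho(K)=\kappa$.
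\end{proof}

For the converse we restart the maxima process $j$ blocks before time $0$. For $j \geq 1$ put
$$z_{n,j}=W_{n}(-j\ell/n,0].$$
Let $H_{n,j}(\eta)$ be the event that $z_{n,j} \in (0,\infty)^{d}$, $W_{n}(\delta)$ is finite, and $\Delta_{*}(z_{n,j};W_{n}(t),W_{n}(\delta))>\eta$ for some $t \in [0,\delta]$.

Call a compact set $K \subseteq \cP_{*}$ \emph{detectable} if for every $\kappa>0$ there are a finite set $T \subseteq (0,1/4)$ and numbers $\eta>0$, $u \in (0,1/8)$ with the following property. Whenever $\delta<u$ and the integers $j(s)$ satisfy $j(s)\delta \in [s,s+2u]$ for $s \in T$, we have
\begin{equation}\label{e:detect}
 \limsup_{n \to \infty}\PP\Big(E_{n}(K,\delta) \setminus \bigcup_{s \in T}H_{n,j(s)}(\eta)\Big) \leq \kappa\delta.
\end{equation}

\begin{lem}\label{l:average}
Suppose $M_{n}(\,\cdot\,) \fidi Z$ on $(0,1]$ and {\rm (\ref{e:osc})} holds. Then $\rho(K)=0$ for every detectable $K$.
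\end{lem}

\begin{proof}
We first show that for $a \in (0,1/2)$ and $\eta>0$,
\begin{equation}\label{e:sum}
 \lim_{\delta \downarrow 0}\limsup_{n \to \infty}\sum_{j:\,a \leq j\delta \leq 1/2}\PP(H_{n,j}(\eta))=0.
\end{equation}
Put $t_{j}=j\ell/n$. Let $\xi_{n}$ be the number of indices $j$ in this sum for which
$$\psi_{*}(M_{n}(t_{j}),M_{n}(t),M_{n}(t_{j+1}))>\eta \quad \textrm{for some } t \in [t_{j},t_{j+1}].$$
Shifting the $j$th event by $j\ell$ shows that the sum in (\ref{e:sum}) is at most $\E\xi_{n}$. By monotonicity, $\xi_{n}$ is at most the number $\xi_{n}'$ of these indices with $\|M_{n}(t_{j+1})-M_{n}(t_{j})\| \geq \eta$. For fixed $\delta<1/2$, $\xi_{n}'$ is a bounded upper semicontinuous function of finitely many values of $M_{n}(\,\cdot\,)$. Hence $\limsup_{n}\E(\xi_{n}')^{2} \leq \E\xi^{2}<\infty$, where $\xi$ is the number of jumps of $W$ in $(a,1]$. By the Cauchy--Schwarz inequality,
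$$ \limsup_{n \to \infty}\E\xi_{n} \leq (\E\xi^{2})^{1/2}\limsup_{n \to \infty}\PP\big(\omega_{*}^{a/2}(M_{n}(\,\cdot\,),\delta)>\eta\big)^{1/2},$$
and (\ref{e:sum}) follows from (\ref{e:osc}).

Given $\kappa$, take $T$, $\eta$, $u$ as in the definition, and let $a=\min T$. Apply (\ref{e:detect}) with $j(s)=\lceil s/\delta\rceil+i$ and average over $i=0,\ldots,\floor{u/\delta}$. This yields
$$ \limsup_{n \to \infty}\PP(E_{n}(K,\delta)) \leq \kappa\delta+\frac{\delta|T|}{u}\limsup_{n \to \infty}\sum_{j:\,a \leq j\delta \leq 1/2}\PP(H_{n,j}(\eta)).$$
By (\ref{e:sum}), $\rho(K) \leq \kappa$.
\end{proof}

\begin{thm}\label{t:main}
Let $(X_{i})$ be a strictly stationary sequence in $\RR^{d}$ which satisfies Conditions~\ref{c:attr} and~\ref{c:ai}, and let $Z$ be the extremal process generated by $G$.
\begin{itemize}
\item[(a)] $M_{n}(\,\cdot\,) \dto Z$ in the weak $M_{1}$ topology.
\item[(b)] Convergence in the strong $M_{1}$ topology, convergence in the strong $M_{2}$ topology and $(\mathrm{C}_{M})$ are equivalent.
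\item[(c)] Convergence in the $J_{1}$ topology, convergence in the $J_{2}$ topology and $(\mathrm{C}_{J})$ are equivalent.
\end{itemize}
\end{thm}

\begin{rem}
By Proposition~\ref{p:mix}, the theorem covers every strongly mixing stationary sequence that satisfies Condition~\ref{c:attr}, and every sequence that satisfies (RV). In view of Remark~\ref{r:zero}, part (a) contains Theorem 4.3 of~\cite{Kr17}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Theorem~\ref{t:fidi} and Lemmas~\ref{l:osc}, \ref{l:suff} and~\ref{l:average}, it suffices to show that every compact $K \subseteq \cP_{*}$ is detectable. Choose $\epsilon>0$ with $\|q\|>\epsilon$ on $K$, and fix $\kappa>0$. Let $s_{1},s_{2},\ldots$ enumerate the rationals in $(0,1/4)$, and put $K_{m}=\{(p,q) \in K : \dist(q,\cV) \leq 1/m\}$. By Lemma~\ref{l:geom}, almost surely the decreasing compact sets
$$ \Big\{(p,q) \in K_{m} : \max_{i \leq m}\Delta_{*}(W(s_{i});p,q) \leq 1/m\Big\}, \qquad m \geq 1,$$
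have empty intersection, so they are eventually empty. Hence there is $m$ such that, with probability greater than $1-\kappa/2$, the vector $(W(s_{i}))_{i \leq m}$ lies in
$$ U=\Big\{(z_{i})_{i \leq m} \in (0,\infty)^{dm} : \max_{i \leq m}\Delta_{*}(z_{i};p,q)>1/m \ \textrm{ for all } (p,q) \in K_{m}\Big\}.$$
The set $U$ is open because $K_{m}$ is compact. As $W$ is right continuous, there is $u \in (0,1/8)$ such that
\begin{equation}\label{e:U}
 \PP\big((W(s_{i}'))_{i \leq m} \notin U\big) \leq \kappa \qquad \textrm{whenever } s_{i}' \in [s_{i},s_{i}+2u],\ i \leq m.
\end{equation}

Take $T=\{s_{1},\ldots,s_{m}\}$ and $\eta=1/m$, and let $\delta$ and $j(s)$ be as in the definition of detectability. On the event in (\ref{e:detect}), either $W_{n}(\delta)$ is finite and at distance more than $1/m$ from $\cV$, or
\begin{equation}\label{e:fail}
 \|W_{n}(\delta)\| \geq \epsilon \quad \textrm{and} \quad (z_{n,j(s_{i})})_{i \leq m} \notin U.
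\end{equation}
The probability of the first alternative tends to zero. By stationarity and Theorem~\ref{t:fidi}, the standardized maxima of $\floor{1/(2\delta)}+1$ consecutive blocks of length $\ell$ converge to independent copies of $W(\delta)$. Therefore
$$ \big((z_{n,j})_{j \leq 1/(2\delta)},\,W_{n}(\delta)\big) \dto \big((W(j\delta))_{j \leq 1/(2\delta)},\,W'(\delta)\big),$$
where $W'$ is an independent copy of $W$. The conditions in (\ref{e:fail}) define a closed set, so by (\ref{e:small}) and (\ref{e:U}) the upper limit of its probability is at most $d\kappa\delta/\epsilon$. Since $\kappa$ is arbitrary and $\epsilon$ depends only on $K$, the set $K$ is detectable.
\end{proof}

Convergence in any of our topologies implies convergence of the finite dimensional distributions. We show next that most of Theorem~\ref{t:main} holds under this necessary assumption alone.

\begin{thm}\label{t:nomix}
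Let $(X_{i})$ be a strictly stationary sequence in $\RR^{d}$ such that $M_{n}(\,\cdot\,) \fidi Z$ on $(0,1]$, where $Z$ is the extremal process generated by a max-stable law with nondegenerate margins. Then parts {\rm (a)} and {\rm (c)} of Theorem~\ref{t:main} hold, and $(\mathrm{C}_{M})$ implies strong $M_{1}$ convergence. Part {\rm (b)} holds in full if
\begin{equation}\label{e:atomless}
 \gamma_{1}=\dots=\gamma_{d}>0 \quad \textrm{and} \quad W^{k}(1)/W^{l}(1) \textrm{ has no atoms for all } k \neq l.
\end{equation}
\end{thm}

\begin{proof}
Again we need only show that compact sets $K \subseteq \cP_{*}$ are detectable. The joint limit of several $z_{n,j}$ is no longer available. For a single $j$ with $j\delta \leq 1/2$, however, stationarity gives
\begin{align*}
 \pi_{n,j}:=\big(z_{n,j},\,z_{n,j} \vee W_{n}(\delta)\big) &\eqd \big(W_{n}(j\ell/n),\,W_{n}((j+1)\ell/n)\big)\\
 &\dto \big(W(j\delta),\,W(j\delta) \vee W'(\delta)\big).
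\end{align*}
Let $\epsilon>0$, put $O_{\epsilon}=\{y \in (0,\infty)^{d} : \|y\|>\epsilon\}$, and let $U$ be an open subset of $(0,\epsilon)^{d} \times O_{\epsilon}$. The event $\{\pi_{n,j} \in U\}$ is contained in $\{\|W_{n}(\delta)\|>\epsilon\}$, and likewise in the limit. The portmanteau theorem and (\ref{e:small}) thus give
\begin{equation}\label{e:single}
\begin{split}
 \limsup_{n \to \infty}\ &\PP(\|W_{n}(\delta)\|>\epsilon,\ \pi_{n,j} \notin U)\\
 &\leq \PP(\|W'(\delta)\|>\epsilon)-\PP\big((W(j\delta),W(j\delta) \vee W'(\delta)) \in U\big)\\
 &\leq \frac{d\delta}{\epsilon}\sup_{\|q\|>\epsilon}\PP\big((W(j\delta),W(j\delta) \vee q) \notin U\big).
\end{split}
\end{equation}
Given $\epsilon$ and $\kappa>0$, we can choose first $s \in (0,1/4)$ and then $\epsilon_{0} \in (0,\epsilon/2)$ so that the cube $D=(\epsilon_{0},\epsilon/2)^{d}$ satisfies $\PP(W(t) \notin D) \leq \kappa$ for all $t \in [s,2s]$.

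\emph{The case $*=J$.} Choose $\epsilon$ so that $\|p\|>\epsilon$ and $\|q-p\|>\epsilon$ on $K$. Then $\Delta_{J}$ is positive on the compact set $\overline{D}\times K$, so it exceeds some $\eta>0$ there. Take $U=D \times O_{\epsilon}$, $T=\{s\}$ and $u=s/2$. If $E_{n}(K,\delta)$ occurs and $\pi_{n,j(s)} \in U$, then $H_{n,j(s)}(\eta)$ occurs. By (\ref{e:single}), the left hand side of (\ref{e:detect}) is at most $d\kappa\delta/\epsilon$. So $K$ is detectable.

\emph{The case $*=M$, under {\rm (\ref{e:atomless})}.} All classes have one element, so $q$ has at least two positive coordinates for each $(p,q) \in K$. The functions $g$ and $\Delta_{M}$ extend continuously to $z \in \RR_{+}^{d}$, with $g(0)=0$. On the compact set $K_{0}=\{(p,q) \in K : \Delta_{M}(0;p,q)=0\}$ we have $p=\lambda q$ with $0<\lambda<1$. Hence we can choose $\epsilon$ so that $\|q\|>\epsilon$ on $K$, and so that on $K_{0}$ the vector $p$ has at least two coordinates greater than $\epsilon$. By (\ref{e:atomless}) there is $v>0$ with
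$$\sum_{k \neq l}\sup_{c \in \RR}\PP\big(|W^{k}(1)/W^{l}(1)-c| \leq v\big) \leq \kappa.$$
Let $U$ be the open set of those $(z,y) \in D \times O_{\epsilon}$ for which $|z^{k}/z^{l}-y^{k}/y^{l}|>v$ whenever $k \neq l$ and $y^{k},y^{l} \geq \epsilon$. If $z \in D$, the coordinates of $z \vee q$ that are at least $\epsilon$ are coordinates of $q$. Since $W(t) \eqd tW(1)$, the supremum in (\ref{e:single}) is at most $2\kappa$ when $j\delta \in [s,2s]$.

Let $F$ be the compact set of those $(z,p,q) \in \overline{D}\times K$ for which $|z^{k}/z^{l}-q^{k}/q^{l}| \geq v$ whenever $k \neq l$ and $q^{k},q^{l}>\epsilon$. We claim that
$$\Delta_{M}(0;p,q)+\Delta_{M}(z;p,q)>0 \quad \textrm{on } F.$$
If both terms vanish, then $(p,q) \in K_{0}$. Pick $k \neq l$ with $p^{k},p^{l}>\epsilon$ and project on these two coordinates. There $g(p)$ and $g(q)$ are distinct points of a line through the origin, and $g(p)$ lies on the segment from $g(z)$ to $g(q)$. So $g(z)$ is on that line, that is, $z^{k}/z^{l}=q^{k}/q^{l}$. This is impossible on $F$.

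By compactness the sum is at least $4\eta$ on $F$, for some $\eta>0$. Choose $\epsilon_{1} \in (0,\epsilon)$ so that $|\Delta_{M}(z';p,q)-\Delta_{M}(0;p,q)| \leq \eta$ for $z' \in (0,\epsilon_{1})^{d}$ and $(p,q) \in K$. Then choose $s' \in (0,s)$ with $\PP(\|W(2s')\| \geq \epsilon_{1}) \leq \kappa$. Take $U'=(0,\epsilon_{1})^{d}\times O_{\epsilon}$, $T=\{s,s'\}$ and $u=s'/2$. Suppose that $(p,q)=(W_{n}(t),W_{n}(\delta)) \in K$, $\pi_{n,j(s)} \in U$ and $\pi_{n,j(s')} \in U'$. Then $(z_{n,j(s)},p,q) \in F$, and hence
$$\Delta_{M}(z_{n,j(s')};p,q)+\Delta_{M}(z_{n,j(s)};p,q) \geq 3\eta.$$
So $H_{n,j(s)}(\eta)$ or $H_{n,j(s')}(\eta)$ occurs. Applying (\ref{e:single}) to $U$ and to $U'$, we bound the left hand side of (\ref{e:detect}) by $3d\kappa\delta/\epsilon$. Thus $K$ is detectable.
\end{proof}

\begin{cor}\label{c:rigid}
Suppose $(X_{i})$ is strictly stationary and $M_{n}(\,\cdot\,) \fidi Z$ on $(0,1]$.
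\begin{itemize}
\item[(i)] Assume Condition~\ref{c:ai} or {\rm (\ref{e:atomless})}. If $\nu(L_{C}\setminus\{0\})=0$ for every linear class $C$, then strong $M_{2}$ convergence implies $J_{1}$ convergence.
\item[(ii)] If $Z(1)$ has independent coordinates, then strong $M_{1}$ convergence holds.
\end{itemize}
\end{cor}

\begin{proof}
(i) We know that $(\mathrm{C}_{M})$ holds. Let $L$ be the union of $\{0\}$ and the rays $L_{C}$ of the linear classes, and let $K \subseteq \cP_{J}$ be compact. For $v>0$, the part of $K$ on which $\dist(q,L) \geq v$ is a compact subset of $\cP_{M}$. On the rest of $K$, $q$ lies in the compact set
$$F_{v}=\{q : (p,q) \in K \textrm{ for some } p,\ \dist(q,L) \leq v\} \subseteq \RR_{+}^{d}\setminus\{0\}.$$
By (\ref{e:small}), $\rho(K) \leq \nu(F_{v})$, and $\nu(F_{v}) \downarrow \nu(F_{0})=0$ as $v \downarrow 0$. So $(\mathrm{C}_{J})$ holds.

(ii) All classes have one element. On a compact $K \subseteq \cP_{M}$ the second largest coordinate of $q$ is therefore at least some $\epsilon>0$. Hence $\limsup_{n}\PP(E_{n}(K,\delta)) \leq (d\delta/\epsilon)^{2}$, and $\rho(K)=0$.
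\end{proof}

\begin{rem}
Part (ii) reflects the known fact that the weak and strong $M_{1}$ topologies agree at functions whose coordinates have no common jumps, see Section 12.6 in~\cite{Wh02}. The condition on $\nu$ in part (i) holds if $d \geq 2$ and $\nu$ has a Lebesgue density, as for the nondegenerate logistic and H\"{u}sler--Reiss laws. If in addition the margins are Fr\'{e}chet with a common index, then (\ref{e:atomless}) holds and no mixing assumption is needed. We do not know whether $(\mathrm{C}_{M})$ is necessary when Condition~\ref{c:ai} and (\ref{e:atomless}) both fail.
\end{rem}

\section{Functional convergence under joint regular variation}\label{s:rv}

In this section we assume (RV). Then $h_{k}(x)=(x/\sigma_{k})^{\alpha}$, every class is linear, and $k \sim l$ means that $Z^{k}(1)/Z^{l}(1)$ is almost surely constant. In the original scale the ray $L_{C}$ becomes
$$ R_{C}=\Big\{r\sum_{k \in C}\sigma_{k}e_{k} : r \geq 0\Big\}.$$
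By (\ref{e:Gtail}) these rays are determined by the tail process. If no two coordinates of $Z(1)$ are proportional, they are the coordinate axes.

We first extend Condition~\ref{c:ac} to blocks of length $\ell=\floor{n\delta}$. Put
$$ \beta(m,\delta,u)=\limsup_{n \to \infty}\PP\Big(\max_{m<|j| \leq \ell}\|X_{j}\|>ua_{n} \,\Big|\, \|X_{0}\|>ua_{n}\Big).$$

\begin{lem}\label{l:ac}
Under {\rm (RV)}, $\lim_{m \to \infty}\limsup_{\delta \downarrow 0}\beta(m,\delta,u)=0$ for every $u>0$.
\end{lem}

\begin{proof}
Call $j$ an exceedance if $\|X_{j}\|>ua_{n}$, and let $p_{n}$ be the probability of this event, so that $np_{n} \to u^{-\alpha}$. Let $F_{n}(r)$ be the probability that none of $1,\ldots,r$ is an exceedance, and $\theta_{n}(r)$ the conditional probability of the same event given that $0$ is an exceedance. Then $F_{n}(r)-F_{n}(r+1)=p_{n}\theta_{n}(r)$, and $\theta_{n}(r)$ is nonincreasing in $r$. By Theorem~\ref{t:fidi}, for $\delta \leq 1/2$,
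$$ \ell p_{n}\theta_{n}(\ell) \geq F_{n}(\ell)-F_{n}(2\ell) \to e^{-\delta\theta u^{-\alpha}}-e^{-2\delta\theta u^{-\alpha}}.$$
Hence $\liminf_{\delta \downarrow 0}\liminf_{n}\theta_{n}(\ell) \geq \theta$. On the other hand, for fixed $m$,
$$\limsup_{n \to \infty}\theta_{n}(r_{n}-m) \leq \inf_{r \geq 1}\PP\Big(\max_{1 \leq j \leq r}\|Y_{j}\| \leq 1\Big)=\theta.$$
Suppose $0$ is an exceedance, and there is one in $(m,\ell]$ but none in $(m,r_{n}]$. Let $i$ be the last exceedance in $[0,m]$. Then there is no exceedance in $(i,i+r_{n}-m]$, but there is one in $(i,i+\ell]$. Given that $0$ is an exceedance, this has probability at most $(m+1)(\theta_{n}(r_{n}-m)-\theta_{n}(\ell))$, which vanishes as $n \to \infty$ and then $\delta \downarrow 0$. Exceedances in $(m,r_{n}]$ are controlled by Condition~\ref{c:ac}. Negative $j$ are treated by reversing time and using the second expression in (\ref{e:theta}).
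\end{proof}

\begin{thm}\label{t:tail}
Assume {\rm (RV)}, and let $S_{0}=\bigvee_{j \leq 0}Y_{j}$ and $S_{\infty}=\bigvee_{j \in \mathbb{Z}}Y_{j}$. Then $M_{n}(\,\cdot\,) \dto Z$ in $D([0,1],\RR_{+}^{d})$
\begin{itemize}
\item[(a)] with the $J_{1}$ (or $J_{2}$) topology if and only if $S_{0}=S_{\infty}$ almost surely;
\item[(b)] with the strong $M_{1}$ (or strong $M_{2}$) topology if and only if, almost surely, either $S_{0}=S_{\infty}$ or $S_{0}$ and $S_{\infty}$ lie on the same ray $R_{C}$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\cQ=\cP_{J}$ in case (a) and $\cQ=\cP_{J}\setminus\bigcup_{C}(R_{C}\times R_{C})$ in case (b). This is a relatively open subset of $\cO$, invariant under multiplication by positive constants. Define $E_{n}'$ and $\rho'$ like $E_{n}$ and $\rho$, with $M_{n}$ in place of $W_{n}$. The map $h$ is an order preserving homeomorphism of $\RR_{+}^{d}$ which sends $R_{C}$ onto $L_{C}$, and $S_{0} \neq 0$. So by Theorem~\ref{t:main} and Remark~\ref{r:zero} we have to prove that
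\begin{equation}\label{e:equiv}
 \rho'(K)=0 \textrm{ for all compact } K \subseteq \cQ \quad \Longleftrightarrow \quad \PP((S_{0},S_{\infty}) \in \cQ)=0.
\end{equation}

Write $K^{u}$ for the compact set of points of $\cO$ at distance at most $u$ from $K$. For $m \geq 1$ put
$$ \chi_{n,i}=\frac{1}{a_{n}}\Big(\bigvee_{i-m \leq j \leq i}X_{j},\ \bigvee_{|j-i| \leq m}X_{j}\Big), \qquad \chi^{(m)}=\Big(\bigvee_{-m \leq j \leq 0}Y_{j},\ \bigvee_{|j| \leq m}Y_{j}\Big).$$
Given $\|X_{i}\|>ua_{n}$, the vector $\chi_{n,i}$ converges in distribution to $u\chi^{(m)}$. Also $\chi^{(m)} \to (S_{0},S_{\infty})$ almost surely as $m \to \infty$. Call $i$ \emph{isolated} if $\|X_{j}\| \leq ua_{n}$ whenever $m<|j-i| \leq \ell$. Then
\begin{equation}\label{e:local}
 \|\chi_{n,i}-(M_{n}(i/n),M_{n}(\delta))\| \leq u \quad \textrm{if } i \textrm{ is isolated and } m<i \leq \ell-m.
\end{equation}

Assume the right hand side of (\ref{e:equiv}), and let $K \subseteq \cQ$ be compact. Choose $u>0$ so that $K^{2u} \subseteq \cQ$ and $\|p\|>u$ on $K$. If $(M_{n}(t),M_{n}(\delta)) \in K$, there is a last index $i \in [1,nt]$ with $\|X_{i}\|>ua_{n}$, and $(M_{n}(i/n),M_{n}(\delta)) \in K^{u}$. We sum over $i \leq \ell$ and use (\ref{e:local}); the $2m$ boundary indices contribute $o(1)$. This gives
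$$ \limsup_{n \to \infty}\PP(E_{n}'(K,\delta)) \leq \delta u^{-\alpha}\big[\PP(u\chi^{(m)} \in K^{2u})+\beta(m,\delta,u)\big].$$
Divide by $\delta$, and let $\delta \downarrow 0$ and then $m \to \infty$. Since $K^{2u}$ is closed, Lemma~\ref{l:ac} yields $\rho'(K) \leq u^{-\alpha}\PP(u(S_{0},S_{\infty}) \in K^{2u})=0$.

Conversely, suppose the right hand side of (\ref{e:equiv}) fails. There is a compact $K \subseteq \cQ$ with $\PP((S_{0},S_{\infty}) \in K)=:3c>0$. Choose $u \in (0,1)$ with $K^{2u} \subseteq \cQ$, and then $m$ such that
$$ \PP(\dist(\chi^{(m)},K)<u)>2c, \qquad u^{-\alpha}\limsup_{\delta \downarrow 0}\beta(m,\delta,u)<c.$$
Let $A_{n,i}$ be the event that $\|X_{i}\|>a_{n}$, $\dist(\chi_{n,i},K)<u$ and $i$ is isolated. For small $\delta$ we have $\liminf_{n}n\PP(A_{n,0}) \geq c$. By (\ref{e:local}), $A_{n,i} \subseteq E_{n}'(K^{2u},\delta)$ for $m<i \leq \ell-m$. At most $m+1$ of these events occur together, because $u<1$. Hence
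$$(m+1)\PP(E_{n}'(K^{2u},\delta)) \geq (\ell-2m)\PP(A_{n,0}),$$
and $\rho'(K^{2u}) \geq c/(m+1)>0$.
\end{proof}

In many recursive models large values build up gradually, in the sense that $S_{-1} \neq 0$ almost surely. The criteria are then very restrictive.

\begin{cor}\label{c:gradual}
Assume {\rm (RV)} and $\PP(S_{-1}=0)=0$. Then $J_{1}$ convergence fails. If strong $M_{1}$ convergence holds, then the subvectors $(Z^{k}(1))_{k \in C}$ of the different classes are independent, and every class $C$ satisfies
\begin{equation}\label{e:onray}
 \PP(Y_{0} \in R_{C},\ S_{\infty} \in R_{C})>0 \quad \textrm{and} \quad \PP(Y_{j} \in R_{C}\setminus\{0\})>0 \textrm{ for some } j \geq 1.
\end{equation}
\end{cor}

\begin{proof}
Let $\cQ$ be as in the previous proof, and suppose $\PP((S_{0},S_{\infty}) \in \cQ)=0$. By (\ref{e:null}), almost surely $(S_{i},S_{\infty}) \notin \cQ$ for all $i$ with $Y_{i} \neq 0$. Taking the last such $i<0$, we get $(S_{-1},S_{\infty}) \notin \cQ$ almost surely. On the event $B=\{\|S_{-1}\| \leq 1\}$, which has probability $\theta>0$, we have almost surely $0 \neq S_{-1} \neq S_{\infty}$, because $\|Y_{0}\|>1$. For $\cQ=\cP_{J}$ this is a contradiction.

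In the $M_{1}$ case it follows that, almost surely on $B$, the vectors $S_{-1}$ and $S_{\infty}$ lie on a common ray $R_{C}$. By Theorem~\ref{t:tail}, so does $S_{0}$. Thus $S_{-1} \vee Y_{0}=\lambda S_{-1}$ with $\lambda>1$, which forces $Y_{0}=\lambda S_{-1} \in R_{C}$. The right hand side of (\ref{e:Gtail}) now splits into a sum over the classes, the term for $C$ depending only on $(x^{k})_{k \in C}$. Since $\log G$ is homogeneous, $G$ factorizes on all of $(0,\infty)^{d}$, which is the asserted independence. For $k \in C$, relation (\ref{e:Gtail}) also gives $\PP(B,\,S_{\infty}^{k}>1)=\sigma_{k}^{\alpha}>0$, and the first part of (\ref{e:onray}) follows. Consequently $\PP(Y_{0} \in R_{C},\,Y_{-j} \neq 0)>0$ for some $j \geq 1$, and (\ref{e:null}) yields the second part.
\end{proof}

\begin{lem}\label{l:gradual}
Let $(X_{i})$ be nonnegative and jointly regularly varying with index $\alpha$. Suppose $\|X_{0}\| \leq \Lambda\Xi$, where $\Xi=1+\sup_{j \geq 1}\lambda^{j}\|X_{-j}\|$ with $0<\lambda<1$, the variable $\Lambda \geq 0$ is independent of $(X_{j})_{j<0}$, and $\E\Lambda^{\alpha'}<\infty$ for some $\alpha'>\alpha$. Then $\PP(S_{-1}=0)=0$.
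\end{lem}

\begin{proof}
Let $\overline{F}(x)=\PP(\|X_{0}\|>x)$. By Potter's bounds, $\overline{F}(\lambda^{-j}x) \leq 2\lambda^{j\alpha/2}\overline{F}(x)$ for large $x$ and all $j \geq 1$. In particular $\PP(\Xi>x)=O(\overline{F}(x))$. For $\epsilon>0$ and $x \geq 1/\epsilon$,
$$ \PP\Big(\|X_{0}\|>x,\ \max_{1 \leq j \leq m}\|X_{-j}\|<\epsilon x\Big) \leq \PP(\Lambda\Xi>x,\ \Xi \leq 2\epsilon x)+\sum_{j>m}\overline{F}(\lambda^{-j}\epsilon x).$$
By Markov's inequality and Karamata's theorem, for large $x$ the first term on the right is at most
$$x^{-\alpha'}\E\Lambda^{\alpha'}\,\E[\Xi^{\alpha'};\,\Xi \leq 2\epsilon x] \leq c\,\epsilon^{\alpha'}\overline{F}(\epsilon x),$$
with $c$ independent of $\epsilon$. Dividing by $\overline{F}(x)$ and letting $x \to \infty$, we obtain
$$ \PP(S_{-1}=0) \leq c\,\epsilon^{\alpha'-\alpha}+2\epsilon^{-\alpha}\sum_{j>m}\lambda^{j\alpha/2}.$$
Let $m \to \infty$ and then $\epsilon \downarrow 0$.
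\end{proof}

\section{Examples}\label{s:ex}

The first two examples are built from finite moving maxima of i.i.d.~regularly varying innovations. Such sequences are $m$--dependent and satisfy (RV). Their tail process is the pattern generated by one large innovation, shifted so that one of its nonzero terms is at time $0$; each nonzero term is chosen with positive probability.

\begin{ex} (Moving maxima).
Let $\zeta_{n}$, $\zeta_{n}'$, $n \in \mathbb{Z}$, be independent unit Fr\'{e}chet variables and $U_{n}=\zeta_{n} \vee c\,\zeta_{n-1}$, $c>0$. The pattern is $(y,cy)$. By Theorem~\ref{t:tail}, the partial maxima processes of $(U_{n})$ converge in $J_{1}$ exactly when $c \leq 1$, although extremes cluster for every $c$.

Now let $c=2$. For $X_{n}=(U_{n},U_{n})$ there is a single class, and strong $M_{1}$ convergence holds. For
$$X_{n}=(U_{n} \vee \epsilon\zeta_{n}',\ U_{n}), \qquad \epsilon>0,$$
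the two coordinates of the limit are not proportional, so the rays $R_{C}$ are the axes. With positive probability $S_{0}=(y,y)$ and $S_{\infty}=(2y,2y)$ for some $y>0$. Strong $M_{1}$ convergence therefore fails for every $\epsilon>0$, even though each cluster lies on a ray through the origin.

For $X_{n}=(U_{n},\log U_{n})$, which is outside the scope of (RV), Theorem~\ref{t:main} gives weak $M_{1}$ convergence. Here $W_{n}$ is the same as for $(U_{n},U_{n})$, so $(\mathrm{C}_{J})$ fails. The only class is not linear, so $\cP_{M}=\cP_{J}$ and strong $M_{1}$ convergence fails too.
\end{ex}

\begin{ex} (Sharpness of Corollary~\ref{c:rigid}).
Let $G$ be any max-stable law with unit Fr\'{e}chet margins. Suppose first that $\nu(L_{C}\setminus\{0\})>0$ for a class $C$. Let $(V_{n})$ and $(U_{n})$ be independent i.i.d.~max-stable sequences whose exponent measures are the restrictions of $\nu$ to $L_{C}$ and to its complement, respectively. The maxima of
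$$X_{n}=U_{n} \vee \tfrac{1}{2}V_{n} \vee V_{n-1},$$
divided by $n$, converge to $G$. Each pattern is either a single vector or $(y/2,y)$ with $y \in L_{C}$, and the second kind has positive probability. So convergence holds in strong $M_{1}$ but not in $J_{1}$.

Suppose next that the coordinates of $G$ are not independent. After relabelling, $\nu$ charges $\{y : y^{1}>0,\,y^{2}>0\}$. Let $(U_{n})$ be i.i.d.~with law $G$ and $X_{n}=(U_{n-1}^{1},U_{n}^{2},\ldots,U_{n}^{d})$. The limit law is again $G$. With positive probability $S_{0}^{1}=0<S_{\infty}^{1}$, so strong $M_{1}$ convergence fails. Thus, for unit Fr\'{e}chet margins, neither of the conditions on the limit law in Corollary~\ref{c:rigid} can be weakened.
\end{ex}

\begin{ex} (Stochastic recurrence equations).
Let $X_{n}=A_{n}X_{n-1}+B_{n}$, where the pairs $(A_{n},B_{n})$ are i.i.d.~with nonnegative entries and $(A_{n},B_{n})$ is independent of $(X_{j})_{j<n}$. Assume (RV), cf.~Example 5.2 in~\cite{Kr17}, and $\E(\|A_{0}\|+\|B_{0}\|)^{\alpha'}<\infty$ for some $\alpha'>\alpha$, with the operator norm for matrices. Lemma~\ref{l:gradual} applies with $\lambda=1/2$ and $\Lambda=2\|A_{0}\|+\|B_{0}\|$. By Corollary~\ref{c:gradual}, $J_{1}$ convergence fails.

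Suppose in addition that $d \geq 2$ and $A_{0}$ has a Lebesgue density. For $j \geq 1$ we have $Y_{j} \eqd A_{j}\cdots A_{1}Y_{0}$ with independent factors, so $Y_{j}$ has a density. Then (\ref{e:onray}) is violated, and convergence fails in strong $M_{1}$ and strong $M_{2}$.
\end{ex}

\begin{ex} (Squared GARCH processes with constant conditional correlations).
The vector $X_{n}$ of squared observations and the vector $V_{n}$ of conditional variances satisfy
$$ X_{n}^{k}=(\varepsilon_{n}^{k})^{2}\,V_{n}^{k}, \qquad V_{n}=c+\sum_{i=1}^{p}A_{i}X_{n-i}+\sum_{j=1}^{q}B_{j}V_{n-j}.$$
Here $c \in (0,\infty)^{d}$, the matrices $A_{i}$, $B_{j}$ are nonnegative, and the $\varepsilon_{n}$ are i.i.d.~random vectors, each independent of the past of the process. We consider a stationary solution that satisfies (RV); see Fern\'{a}ndez and Muriel~\cite{FeMu} and Example 5.3 in~\cite{Kr17} for conditions giving joint regular variation and Conditions~\ref{c:mix} and~\ref{c:ac}. Assume also that $\sum_{j}B_{j}$ has spectral radius less than one, that $\varepsilon_{0}$ has a Lebesgue density, and that $\E\|\varepsilon_{0}\|^{2\alpha'}<\infty$ for some $\alpha'>\alpha$. We claim that \emph{$J_{1}$ convergence fails, and strong $M_{1}$ convergence holds if and only if $Z(1)$ has independent coordinates}.

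Iterating the recursion gives $V_{n}=c'+\sum_{j \geq 1}\Psi_{j}X_{n-j}$ with geometrically decaying matrices $\Psi_{j}$. So Lemma~\ref{l:gradual} applies with $\Lambda$ a multiple of $\|\varepsilon_{0}\|^{2}$, and $J_{1}$ convergence fails by Corollary~\ref{c:gradual}. For $j \geq 1$, $k \neq l$ and $r \in \RR$, conditioning on the past of $\varepsilon_{j}$ gives
$$ \PP\big(|\log(X_{j}^{k}/X_{j}^{l})-r|<v \,\big|\, \|X_{0}\|>x\big) \leq \sup_{r' \in \RR}\PP\big(\big|2\log|\varepsilon_{0}^{k}/\varepsilon_{0}^{l}|-r'\big|<v\big).$$
The bound tends to zero as $v \downarrow 0$. By the portmanteau theorem, $\PP(Y_{j} \in R_{C}\setminus\{0\})=0$ for every class $C$ with more than one element. If strong $M_{1}$ convergence holds, Corollary~\ref{c:gradual} therefore shows that all classes have one element and that the coordinates of $Z(1)$ are independent. The converse is Corollary~\ref{c:rigid}(ii).

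Finally, strong $M_{1}$ convergence fails as soon as some $A_{i}$ has a positive entry $A_{i}(k,l)$ with $k \neq l$. Indeed, $X_{i}^{k} \geq (\varepsilon_{i}^{k})^{2}A_{i}(k,l)X_{0}^{l}$, so $Y_{i}^{k}>0$ almost surely on $\{Y_{0}^{l}>0\}$. This is incompatible with the first part of (\ref{e:onray}) for $C=\{l\}$.
\end{ex}

\end{document}
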